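\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Payoff Rules for Selfish Bin Covering\\ with Asymptotic Price of Anarchy $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cao and Yang proved that, under proportional sharing, selfish bin covering has price of anarchy (PoA) $0$ for Nash equilibria and $1/2$ for their fireable and strong equilibria. We improve these values with payoff rules that look only at the sizes inside one bin. A weighted proportional rule has asymptotic strong PoA $3/4$, and no nondecreasing weight function does better. A second such rule has absolute strong PoA $2/3$, which is optimal among sharing rules with a common ranking. For fireable equilibria of type (III), it also has the optimal asymptotic PoA $2/3$ and price of stability $1$. For plain Nash equilibria we give a rule with asymptotic PoA $3/4$ under which every improvement sequence is finite and an equilibrium can be found in $O(n\log n)$ time. This last rule is not budget-balanced, which is unavoidable.
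\end{abstract}

\section{Introduction}
An instance of bin covering consists of $n$ items with positive integer sizes and an unlimited supply of bins, whose integer volume $b$ exceeds every size. A bin is {\it covered} when its items have total size at least $b$, and it then earns a profit of $1$. The social welfare $p(\pi)$ of a partition $\pi$ of the items is its number of covered bins, and $OPT$ is the largest possible welfare.

In {\it selfish bin covering}, introduced by Cao and Yang \cite{cy}, each item is an agent that cares only about its own payoff. For an equilibrium concept $E$, the resulting loss is measured by the absolute and the asymptotic {\it price of anarchy},
\[
PoA^{E}=\inf_{G}\min_{\pi\in E(G)}\frac{p(\pi)}{OPT(G)},\qquad
PoA^{E}_\infty=\liminf_{OPT(G)\to\infty}\ \min_{\pi\in E(G)}\frac{p(\pi)}{OPT(G)},
\]
where $G$ ranges over instances. Replacing $\min$ by $\max$ in the first formula gives the {\it price of stability} $PoS^E$.

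Cao and Yang divide the profit of a bin in proportion to size. They show that Nash equilibria (NE) then have PoA $0$, and that their five other concepts have PoA $1/2$, both absolutely and asymptotically. These include the fireable Nash equilibrium of type (III) (FNE(III)) and the strong Nash equilibrium (SNE), in which no group gains by forming a new bin. For SNE even the PoS is $1/2$, the guarantee of next fit. The first research direction they propose is to design other payoff rules. The best such result we know is due to Li, Fang and Liu \cite{lfl}, who report PoA $2/3$ for a mechanism under which an NE need not exist.

We give three rules. In each of them a payoff depends only on the sizes in the agent's own bin and on $b$, and the equilibria in question exist in every instance. The {\it capped rule} and the {\it step rule} divide the profit in proportion to a weight $w$, which for an item occupying a fraction $a$ of the volume is
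\[
w_{\rm cap}(a)=\min\{a,1/2\},\qquad
w_{\rm step}(a)=\begin{cases}\min\{4a,1\}&\text{if }a<1/2,\\ 2&\text{if }a\ge 1/2.\end{cases}
\]
The {\it priority rule} is designed for plain NE, with all partitions allowed. It does not divide the profit, since every rule that does has $PoA^{NE}=0$. It pays arbitrarily small nonnegative bonuses instead.

Table 1 lists the results. The classes of rules in its last column are defined in Section 3.

\begin{table}[h]
\caption{Main results}
\centering\small
\begin{tabular}{l|l|l|l}
Measure&Earlier value&This paper&Optimal among\\ \hline
$PoA^{NE}_\infty$&$0$ \cite{cy}; $2/3$ if an NE exists \cite{lfl}&$3/4$ (priority)&(open)\\
$PoA^{FNE(III)}_\infty$&$1/2$ \cite{cy}&$2/3$ (capped)&all rules\\
$PoA^{SNE}$&$1/2$ \cite{cy}&$2/3$ (capped)&ranked rules\\
$PoA^{SNE}_\infty$&$1/2$ \cite{cy}&$3/4$ (step)&weighted rules\\
\end{tabular}
\end{table}

\section{Related work}
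{\bf Bin covering} was studied by Assmann et al.\ \cite{ajkl}, who obtained asymptotic ratios $2/3$ and $3/4$. Csirik et al.\ \cite{cflz} reached the same ratios with simpler algorithms, and asymptotic approximation schemes followed \cite{cjk,js}. The $3/4$ algorithm of \cite{cflz} starts a bin with one large item or two medium ones and completes it with small items. We borrow this pattern for both of our $3/4$ rules, and the algorithm in Section 4 is a variant of theirs. We bound $OPT$ with the mixed-integer rounding function of integer programming \cite{nw}.

{\bf Selfish bin covering}, its equilibrium concepts, and the use of lexicographic potentials for it come from \cite{cy}. Besides the conditional bound $2/3$, Li, Fang and Liu \cite{lfl} report a modified equilibrium that always exists and has PoA $1/2$ and PoS $1$. Our comparison with their work concerns these stated guarantees only, and no proof below depends on it.

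{\bf Coalition formation games} know the SNE of \cite{cy} as core stability. Farrell and Scotchmer \cite{fs} showed that a stable partition can be built greedily when all agents rank coalitions in the same way. Lemma 1 is their argument, which also appears in \cite{cy}.

{\bf Selfish bin packing} was introduced by Bil\`o \cite{bilo}. D\'osa and Epstein \cite{de} studied sharing by general weights. The idea of choosing the weight as a function of the size in order to improve the PoA is used by D\'osa, Kellerer and Tuza \cite{dkt}. Wang and Zhang \cite{wz} obtained PoA $4/3$ with another local rule. Our priority rule is a coordination mechanism in the spirit of \cite{ckn}.

\section{Notations and preliminaries}
We divide all sizes by $b$. Thus bins have volume $1$, and the size $a_j$ of an item $j\in N=\{1,\dots,n\}$ is a multiple of $1/b$ in $(0,1)$. Put $s(B)=\sum_{j\in B}a_j$ and, for a function $f$ of the size, $f(B)=\sum_{j\in B}f(a_j)$. We write $B+j$ and $B-j$ for adding and deleting an item, and $x^+=\max\{x,0\}$.

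A covered set is {\it minimal covered} if no proper subset is covered. As in \cite{cy}, a partition is {\it reasonable} if at most one of its bins is uncovered, and {\it rational} if moreover all its covered bins are minimal covered. We denote the uncovered bin of a reasonable partition by $U$, with $U=\emptyset$ if there is none.

A {\it rule} gives each $j\in B$ a real payoff that depends only on $a_j$, on the multiset of sizes in $B$, and on $b$. We use three nested classes of rules.
\begin{itemize}
\item A rule is {\it budget-balanced} if the payoffs sum to $1$ in every covered bin and to $0$ in every uncovered bin.
\item A budget-balanced rule with nonnegative payoffs is {\it ranked} if covered sets have ranks $R(C)$, depending only on their sizes, such that a member of both $C$ and $C'$ gets more in $C$ exactly when $R(C)>R(C')$.
\item A {\it weighted} rule is given by a positive nondecreasing function $w$ on $(0,1)$, independent of $b$. It pays $w(a_j)/w(B)$ in a covered bin $B$ and $0$ in an uncovered bin. It is ranked by $R(C)=-w(C)$.
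\end{itemize}

A covered set $C$ {\it blocks} a partition if every member of $C$ gets strictly more in $C$ than in its current bin. An {\it SNE} is a reasonable partition that no set blocks.

For a weighted rule, let $W(B)=w(B)$ if $B$ is covered and $W(B)=\infty$ otherwise, and let $W_j$ be the value of $W$ on the bin of $j$. Then a covered set $C$ blocks exactly when $w(C)<W_j$ for all $j\in C$. In particular, every SNE of a weighted rule is rational.

The procedure {\it Greedy} repeatedly makes a bin of a minimal covered set of highest rank among the remaining items. When no covered set remains, the leftover items form $U$.

\begin{lemma}
For a ranked rule, Greedy produces an SNE however ties are broken.
\end{lemma}
\begin{proof}
If $C\subset C'$ are both covered, then $R(C)\ge R(C')$, since otherwise the members of $C$ would receive more than $1$ in total in $C'$. So each chosen bin has the highest rank among all covered sets then available. Any covered set $C$ meets some chosen bin. The first such bin has rank at least $R(C)$, so a common member does not gain in $C$.\qed
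\end{proof}

All our guarantees are proved by pricing the items. Let $h\in\{2,3\}$ and $0<d\le 1/h$, and put $r=(1-d)/(h-1)$, so that $r\ge 1/h\ge d$. The {\it price} of a size $a\ge0$ is
\[
y(a)=\min_{i\in\{0,1,2,\dots\}}\Big(i+\frac{(a-ir)^+}{d}\Big).
\]
We will often use that $y(a)\le a/d$, and that $y(a)\le i$ when $a\le ir$. For $h=3$ we have $1/2=r+d/2$, so $y(a)\le 3/2$ when $a\le 1/2$.

\begin{lemma}
(a) $h\cdot OPT\le y(N)$.

(b) Let $Q\subseteq B$ consist of one item of size at least $1-d$ or, if $h=3$, possibly of two items of size at least $r$ each. If some $j\in B\setminus Q$ has $a_j\le r$ and $s(B-j)<1$, then $y(B)<h+1$.
\end{lemma}
\begin{proof}
(a) The function $y$ is nonnegative and nondecreasing. It is subadditive because $(x+x')^+\le x^++(x')^+$. For $i\le h-1$ we have $1-ir=d+(h-1-i)r\ge(h-i)d$, so $y(1)\ge h$. Hence every covered set has price at least $h$.

(b) We have $y(Q)\le h-1+(s(Q)-1+d)/d=h-(1-s(Q))/d$ and $y(a_j)\le1$. The other items have total size less than $1-s(Q)$, and hence price less than $(1-s(Q))/d$.\qed
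\end{proof}

\section{Nash equilibrium}
In this section all partitions are allowed, not only reasonable ones. A partition is an NE if no item gains by moving to another bin, which may be empty.

Budget balance has to be given up. Under a budget-balanced rule, $n$ items of size $1/2$ in a single bin receive $1/n$ each, and an item that leaves receives $0$. Hence $PoA^{NE}_\infty=0$.

Call an item {\it small} if its size is at most $1/3$, {\it large} if it is at least $1/2$, and {\it medium} otherwise. Medium and large items are {\it big}. Let $S(B)$ and $K(B)$ be the sets of small and of big items in $B$. We call $B$ {\it pure} if $K(B)$ consists of at most two large items or of at most three medium items. A pure set has a {\it core} $Q(B)$ and a {\it need} $\nu(B)$:
\begin{itemize}
\item if $B$ has a large item, $Q(B)$ is one largest item, of size $a$, and $\nu(B)=1-a$;
\item if $B$ has at least two medium items, $Q(B)$ is two largest ones, of sizes $a\ge a'$, and $\nu(B)=1-2a'$;
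\item otherwise $Q(B)=\emptyset$ and $\nu(B)=1$.
\end{itemize}
Let $\ell(B)=s(Q(B))+s(S(B))$. A pure set $B$ is {\it regular} if $S(B)=\emptyset$ or $\ell(B)-\max_{j\in S(B)}a_j<1$. A regular set is {\it hungry} if $\ell(B)<1$, which always holds when $S(B)=\emptyset$. The {\it level} of a regular set is
\[
\lambda(B)=\begin{cases}0&\text{if }S(B)=\emptyset,\\ 2b\,(1-\nu(B))+\min\{1,\ell(B)\}&\text{otherwise.}\end{cases}
\]
Needs are multiples of $1/b$, so among sets with small items a smaller need always means a higher level.

Deleting an item cannot lower $\nu$ or raise $\ell$ or $\lambda$. Subsets of regular sets are regular, and subsets of hungry sets are hungry. Adding a small item to a hungry set gives a regular set.

A member $j$ of a regular set $B$ is {\it active} if it is small or if $\lambda(B-j)<\lambda(B)$. The {\it score} of $j\in B$ is
\[
u(j,B)=\begin{cases}
4+\lambda(B)&\text{if $B$ is regular and $j$ is active},\\
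|K(B)|&\text{if $B$ is hungry and $j$ is not active},\\
0&\text{otherwise.}\end{cases}
\]
Fix any $\varepsilon>0$. The {\it priority rule} pays $\varepsilon a_ju(j,B)/(8b+20)$, so every item seeks to maximize its score. Regular sets have size less than $4$ and scores are at most $2b+5$. Hence no bin pays out more than $\varepsilon$.

\begin{lemma}
Under the priority rule, every sequence of improving moves is finite.
\end{lemma}
\begin{proof}
Let $j$ move from $B$ to $B'$, and put $C=B'+j$. Since $u(j,C)>0$, the sets $C$ and $B'$ are regular. So the number of items in irregular bins never rises, and it falls when $B$ is irregular. We may therefore consider only moves with $B$ regular.

For each small item in a regular bin, record the level of its bin, and sort these entries in nonincreasing order. Suppose that $j$ is active in $C$. Then some entry rises strictly to $\lambda(C)$: that of $j$ if $j$ is small, and those of the small items of $B'$ otherwise. Entries can fall only in $B$, and only if $j$ is active in $B$, in which case $\lambda(B)<\lambda(C)$. So the sorted vector increases lexicographically.

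Suppose that $j$ is not active in $C$. Then $u(j,B)<u(j,C)\le3$, so $j$ is not active in $B$, and the vector is unchanged. Both $C$ and $B'$ are hungry, and either $B$ is not hungry or $|K(B)|\le|K(B')|$. In both cases the sum of $|K(\cdot)|^2$ over hungry bins increases. Hence no partition is repeated.\qed
\end{proof}

\begin{lemma}
Under the priority rule, every NE $\pi$ satisfies $3\,OPT\le4p(\pi)+9$.
\end{lemma}
\begin{proof}
An item alone in a bin has a positive score, so all scores in $\pi$ are positive. Hence all bins are regular. A big item outside the core is not active, so every non-hungry bin $B$ equals $Q(B)\cup S(B)$.

If there are hungry bins, let $H$ be one of least need and, subject to that, of largest $\ell$. Any small item outside $H$ can join $H$ and obtain a level above $2b(1-\nu(H))+\ell(H)$. Therefore no other hungry bin has a small item, and every non-hungry bin has need at most $\nu(H)$.

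Use the prices with $h=3$ and $d=\min\{1/3,\nu(H)\}$, where $d=1/3$ if $H$ does not exist.

A non-hungry bin $B$ is covered, and we claim that $y(B)<4$. If $d=1/3$, this holds because regularity gives $s(B)<4/3$. Otherwise $\nu(B)\le d$, and Lemma 2(b) applies to $Q(B)$ and the largest small item.

A hungry bin $B$ has $\nu(B)\ge d$. So its large items have size at most $2r$, and all but at most one of its medium items have size at most $r$. Hence $y(K(B))\le4$. In particular, all covered bins other than $H$ have price at most $4$.

An uncovered bin other than $H$ consists of one large item, or of one or two medium items. There is at most one bin of each of these two kinds. Indeed, given two bins of the same kind, an item would gain by moving to the one with at least as many items. These bins have total price at most $2+5/2$.

Finally, $y(H)<5$. If $d=\nu(H)$, then $s(S(H))<1-s(Q(H))\le d$, so $y(S(H))<1$. If $d=1/3$, then $y(H)\le3\ell(H)+2$, as at most one big item lies outside the core. By Lemma 2(a), $3\,OPT<4p(\pi)+19/2$.\qed
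\end{proof}

\begin{center}Algorithm {\it Core-NF}\end{center}

{\it STEP 1.} Sort the medium items by nonincreasing size and pair them consecutively. List these pairs and the single large items by nondecreasing need. Break ties by nonincreasing size, keeping the pairs in their order. Append empty sets to the list.

{\it STEP 2.} While small items remain, open a bin with the next set of the list. Add small items, smallest first, until the bin is covered or none is left. If the last such bin is uncovered, call it $H$.

{\it STEP 3.} If $H$ exists and has a nonempty core, add to it one unused item of the same class as the core, if there is one. Pack the other large items in twos and the other medium items in threes, with at most one incomplete bin of each class.

\begin{lemma}
Core-NF finds an NE of the priority rule in $O(n\log n)$ time.
\end{lemma}
\begin{proof}
The time bound is clear, and all bins are regular. Call the bins covered in Step 2 {\it served}. If $B$ is opened in Step 2, then each later bin has either a larger need, or the same need and a core of no larger size.

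A small item that joins an earlier bin is a largest small item there, so that bin becomes irregular. Suppose it joins a later or an empty bin. If it comes from a served bin, neither term of its level increases. If it comes from $H$, the target has no other small item, so either the need is larger, or the need is equal and the new value of $\ell$ is at most $\ell(H)$. So small items do not gain.

A big item $j$ can be active after a move only in a bin of Step 2. If it joins such a bin opened before its own, then the result is irregular or has the same core sizes as before, so $j$ is not active. If it joins one opened later, then its own bin is served and $j$ is active there. The new bin, if regular, has a need at least that of the old one, so $j$ does not gain.

It remains to consider a big item $j$ that is inactive both before and after the move. If its bin has two large or three medium items, it already has the best inactive score of its class. Otherwise it lies in an incomplete bin of Step 3. Every other hungry bin with an item of its class then has two large or three medium items, so a move gives $j$ a score of at most $1$.\qed
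\end{proof}

\begin{theorem}
Under the priority rule, which is not budget-balanced:

(a) improving moves lead from any partition to an NE, and some NE can be computed in $O(n\log n)$ time;

(b) every NE has $p(\pi)\ge(3\,OPT-9)/4$, and $PoA^{NE}_\infty=3/4$.
\end{theorem}
\begin{proof}
By Lemmas 3--5, only $PoA^{NE}_\infty\le3/4$ remains. Take one item of size $4/5$, $m$ items of size $1/(5m)$, and $3m$ items of size $1/3-1/(15m)$. Then $OPT\ge m$, while Core-NF covers $1+\lfloor3m/4\rfloor$ bins.\qed
\end{proof}

\section{Fireable Nash equilibria}
\subsection{Definitions}
In an equilibrium of type (III), an item may enter another bin and have some of its members fired, provided that it and all those who stay gain.

\begin{definition}
A rational partition is an FNE(III) if it is not blocked by any minimal covered set $T+j$, where $T$ is a subset of a bin that does not contain $j$.
\end{definition}
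For proportional sharing this is Definition 3 of \cite{cy}. Under a weighted rule, every SNE is an FNE(III).

For the capped rule we put $w=w_{\rm cap}$. We call an item {\it large} if its size is at least $1/2$, and {\it small} otherwise.

\subsection{Main results}
\begin{lemma}
Under the capped rule, some optimal partition is an FNE(III).
\end{lemma}
\begin{proof}
Any $OPT$ disjoint minimal covered sets, together with one bin for the remaining items, form a rational optimal partition. Choose one for which the nondecreasing vector of weights of covered bins is lexicographically least. Suppose that a minimal covered set $C=T+j$ blocks it, where $j\in B$ and $T\subseteq B'\ne B$.

If only one of $B,B'$ is covered, replacing that bin by $C$ lowers the vector. So let both be covered. Put $E=B'\setminus T$ and $F=(B-j)\cup E$. Blocking gives $w(E)>w(a_j)$ and $w(B-j)>w(T)$. Since weights never exceed sizes, $F$ is covered:
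\begin{itemize}
\item if $j$ is small, then $s(E)>a_j$, so $s(F)>s(B)$;
\item if $T$ has no large item, then $s(B-j)>s(T)$, so $s(F)>s(B')$;
\item otherwise $s(F)\ge w(F)>w(C)\ge1$.
\end{itemize}
Replacing $B$ and $B'$ by $C$ and a minimal covered subset of $F$ again lowers the vector, a contradiction.\qed
\end{proof}

\begin{lemma}
If an FNE(III) $\pi$ of the capped rule has a bin of size greater than $3/2$, then $2\,OPT\le3p(\pi)$.
\end{lemma}
\begin{proof}
By minimality, a bin of size greater than $3/2$ consists of two large items. Let $x$ be a largest item in such bins, and write $a_x=1-d$, so that $d<1/4$. Use the prices with $h=2$, for which $r=1-d$. Bins of size greater than $3/2$ have price at most $2$. In any other bin of two large items the smaller item has size at most $3/4<r$, so the price is at most $3$.

Let $T$ be a set of small items in a bin $B$ with $s(T)\ge d$. Let $T'\subseteq T$ be minimal with $s(T')\ge d$. Either $T'$ is a single item or $s(T')<2d$, so $s(T')<1/2$. The set $T'+x$ is minimal covered and has weight less than $1=W_x$. It does not block, so
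\begin{equation}\label{cap}
W(B)\le 1/2+s(T)\quad\text{and}\quad W(B)<1 .
\end{equation}

By (\ref{cap}), every covered bin has a large item. Let $B$ be covered and consist of one large item and a set $S$ of small items. By (\ref{cap}), every proper subset of $S$ has size less than $d$, so $y(S)<2$. If the large item has size at most $r$, this gives $y(B)<3$. Otherwise Lemma 2(b) gives $y(B)<3$.

By (\ref{cap}), the small items of $U$ have total size less than $d$, and $U$ has at most one large item. If no item of $U$ exceeds $r$, then $y(U)<2$. If one has size $a>r$, then $y(U)\le2-(1-a)/d+(s(U)-a)/d<2$.

Altogether, $2\,OPT\le y(N)<2+3(p(\pi)-1)+2=3p(\pi)+1$.\qed
\end{proof}

\begin{theorem}
(a) Under the capped rule, $PoS^{FNE(III)}=1$, every FNE(III) has $p(\pi)\ge(2\,OPT-1)/3$, and $PoA^{FNE(III)}_\infty=2/3$.

(b) Every rule has $PoA^{FNE(III)}_\infty\le2/3$.
\end{theorem}
\begin{proof}
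If all bins have size at most $3/2$, then $OPT\le s(N)<3p(\pi)/2+1$. So (a) follows from Lemmas 6 and 7 and part (b).

For (b), let $\tau=1/(24m)$. Take $6m$ items of size $1/2-\tau$ and $6m$ items of size $\tau$, so that $OPT=3m$. Pack the former in $2m$ triples and put the latter in $U$. A minimal covered set $T+j$ as in Definition 1 must again be a triple of items of size $1/2-\tau$, and nobody gains in it. So this partition is an FNE(III).\qed
\end{proof}

\section{Strong Nash equilibrium}
By Lemma 1, an SNE exists in every instance under all rules of this section.

\subsection{The absolute price of anarchy}
\begin{theorem}
(a) Under the capped rule, $PoA^{SNE}=2/3$.

(b) Every ranked rule has $PoA^{SNE}\le1/2$ or $PoA^{SNE}_\infty\le2/3$. In particular, it has $PoA^{SNE}\le2/3$.
\end{theorem}
\begin{proof}
(a) In view of (b), it suffices to prove $2\,OPT\le3p(\pi)$ for every SNE $\pi$. We may assume that $OPT\ge1$ and, by Lemma 7, that all bins have size at most $3/2$. Let $B$ be a covered bin of least weight in $\pi$. Every covered set $C$ has $w(C)\ge w(B)$, as it would otherwise block. We claim that
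\begin{equation}\label{first}
s(N)\ge s(B)+OPT-1 .
\end{equation}

Partition all of $N$ into $OPT$ covered sets. The function $e(a)=a-w(a)$ is nonnegative and vanishes on small items. If one part $C$ contains all large items of $B$ (possibly none), then $s(C)=w(C)+e(C)\ge s(B)$. Otherwise $B$ consists of two large items lying in different parts $C,C'$. Then $w(B)=1$ and $s(C)+s(C')\ge2+e(B)=s(B)+1$. This proves (\ref{first}).

On the other hand, $s(N)<s(B)+\frac32(p(\pi)-1)+1$. Hence $2\,OPT<3p(\pi)+1$.

(b) Assume $PoA^{SNE}>1/2$. Fix $k\ge2$ and consider the sizes $x=(2k-1)/(4k-1)$ and $z=2/(4k-1)$. Writing multiplicities as exponents, the minimal covered sets are $x^3$, $x^2z$, $xz^k$ and $z^{2k}$. The set $xz^k$ has size exactly $1$, and the others are larger.

The instance $x^2z^{2k}$ has total size $2$ and $OPT=2$. If Greedy could start with $x^2z$ or $z^{2k}$, it would cover only one bin. So $xz^k$ has a strictly higher rank than both.

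Now run Greedy on $x^{2m}z^m$, where $OPT\ge m$. It makes at most $2m/3$ bins $x^3$, and at most $m/k$ bins with $k$ or more items $z$. It takes $x^2z$ only when fewer than $k$ items $z$ remain, and hence fewer than $k$ times. Thus $PoA^{SNE}_\infty\le2/3+1/k$ for every $k$.\qed
\end{proof}

\subsection{The asymptotic price of anarchy}
For the step rule we put $w=w_{\rm step}$. We now call an item {\it small} if its size is less than $1/4$, {\it large} if it is at least $1/2$, and {\it medium} otherwise. Small, medium and large items have weights $4a_j$, $1$ and $2$, respectively. A {\it core} is a set of one large item or of two medium items. It has weight $2$, and its {\it deficiency} is $1$ minus its size.

\begin{lemma}
Under the step rule, every SNE $\pi$ satisfies $3\,OPT\le4p(\pi)+5$.
\end{lemma}
\begin{proof}
For a bin $B$, let $S(B)$ be its set of small items and $k(B)$ the weight of its other items. Then $w(B)=k(B)+4s(S(B))$. Since $w(a)\le4a$, every set of weight at least $4$ is covered. So $k(U)\le3$. By minimality, a covered bin has $k(B)\le4$, and it has no small item if $k(B)=4$.

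\smallskip\noindent{\it The prices.}
Let $\delta$ be the least deficiency of a core whose items all have $W_j\ge3$; these items may lie in different bins. Let $\delta'$ be the least deficiency of a large item with $W_j\ge4$. An empty minimum is taken to be $1$, so $\delta\le\delta'$. Use the prices with $h=3$ and
\[
d=\begin{cases}\delta&\text{if }\delta\le1/8,\\ \min\{\delta',1/3\}&\text{if }\delta>1/8.\end{cases}
\]
In both cases $d\le\delta'$ and $\delta\ge3d/8$.

Call a medium item $j$ {\it exceptional} if $W_j>3$ and $a_j>1/3$, or if $W_j=3$ and $a_j>(1-\delta)/2$. Three items of the first kind would block $\pi$, and two of the second kind would contradict the choice of $\delta$. So at most three items are exceptional. Let $y'$ be obtained from $y$ by capping their prices at $1$. Medium items have price at most $3/2$, so $y(N)\le y'(N)+3/2$. We note two facts.

(i) A medium item with $W_j>3$ has $y'\le1$, because $r\ge1/3$. A large item with $W_j\ge4$ has $y'\le2$, because $1-\delta'\le2r$.

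(ii) A large item with $W_j=3$ has $y'\le2+(d-\delta)^+/d\le2+5/8$. A medium item with $W_j=3$ has $y'\le1+(d-\delta)^+/(2d)\le1+5/16$.

We will show that $y'(U)<4$, and that every covered bin has $y'(B)\le4$, except for at most one bin with $y'(B)\le9/2$. Lemma 2(a) then gives $3\,OPT<4p(\pi)+6$, as required.

A covered bin without small items has weight $3$ or $4$. In the first case (ii) gives $y'(B)\le3+15/16$, and in the second (i) gives $y'(B)\le4$. A covered bin with a small item has size less than $5/4$. If $d=1/3$, then $y(a)\le3a$, and the proof is complete. So assume $d<1/3$.

\smallskip\noindent{\it A core that can attract small items.}
Put $\theta=3$ if $\delta\le1/8$, and $\theta=4$ otherwise. By the choice of $d$, there is a core $Q$ of deficiency $d$ whose items all have $W_j\ge\theta$. We claim that, for every bin $B$ and every $T\subseteq S(B)$ with $s(T)\ge d$,
\begin{equation}\label{step}
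W(B)\le2+4s(T)\quad\text{and}\quad W(B)<\theta .
\end{equation}
Let $T'\subseteq T$ be minimal with $s(T')\ge d$. If $\theta=3$, then $s(T')<1/4$, because $T'$ is a single item or $s(T')<2d$. If $\theta=4$, then $s(T')<1/2$. This is clear for $|T'|\le2$, and for $|T'|\ge3$ deleting a smallest item shows that $\frac23s(T')<d<\frac13$. So $Q\cup T'$ is covered and has weight less than $\theta$. It does not block, so $W(B)\le w(Q\cup T')$, which proves (\ref{step}).

By (\ref{step}), $s(S(U))<d$. With (i) this gives $y'(U)<k(U)+1\le4$. Now let $B$ be a covered bin with $S=S(B)\ne\emptyset$.

\smallskip\noindent{\bf Case 1.} $k(B)=0$. Then $s(S)\ge1$ and $W(B)\ge4$, contradicting (\ref{step}).

\smallskip\noindent{\bf Case 2.} $k(B)=1$. Then $s(S)>1/2$, so $3<W(B)<\theta$ by (\ref{step}). Hence $\theta=4$ and $s(S)<3/4$. Let $j$ be the medium item of $B$. The set $Q+j$ has weight $3$ and does not block, so it is uncovered. Thus $1/4\le a_j<d$, and $y(B)\le a_j/d+s(S)/d<4$.

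\smallskip\noindent{\bf Case 3.} $k(B)=3$. Then $W(B)=3+4s(S)$, so (\ref{step}) gives $s(S)<d$ and $y(S)<1$. If no item of $B$ exceeds $2r$, then a large item has price at most $2$, and (i) gives $y'(B)<4$. Otherwise Lemma 2(b) gives $y(B)<4$.

\smallskip\noindent{\bf Case 4.} $k(B)=2$. By (\ref{step}), every proper subset of $S$ has size less than $d$, so $y(S)<2$. The set $B\setminus S$ is a core. If it is one item of size at most $2r$, or two items of size at most $r$ each, then $y(B)<4$. If it is one item of size at least $2r$, or two items of size at least $r$ each, then $y(B)<4$ by Lemma 2(b).

Otherwise $B$ has one medium item smaller than $r$ and another of size $r+ed$ with $0<e<1/2$. Then $y(B)\le2+e+y(S)<9/2$. Suppose that two such bins $B_1,B_2$ have price greater than $4$, where $w(B_1)\le w(B_2)$. Let $j_1,j_2$ be their larger medium items, with $a_{j_1}=r+ed$. Let $T$ be $S(B_1)$ with one item deleted. Since $y(S(B_1))>2-e$, we have $s(T)\ge d\,y(T)>d(1-e)$. Therefore
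\[
s(T+j_1+j_2)>d(1-e)+2r+ed=1 .
\]
The weight of this set is $2+4s(T)<w(B_1)$, so it blocks $\pi$. Hence at most one such bin has price greater than $4$.\qed
\end{proof}

\begin{lemma}
For every weighted rule and every $m\ge2$, some instance with $OPT\ge m$ has an SNE with $p(\pi)\le3m/4+2$.
\end{lemma}
\begin{proof}
All sizes below are rational, and $\pi$ is produced by Greedy. Let $\rho=\limsup_{a\to0}w(a)/a$, taken over rational $a$.

\smallskip\noindent{\bf Case 1.} $\rho=0$. Take $m$ items of size $1-1/m$ and $mk$ items of size $1/(mk)$, with $k$ so large that the latter have total weight less than $w(1-1/m)$. Greedy puts all of the latter in its first bin, so $p(\pi)\le1+m/2$.

\smallskip\noindent{\bf Case 2.} $\rho=\infty$. Choose $g<1/m$ with $w(g)/g>m\,w(1-1/m)$. Take $m$ items of size $1-1/m$ and $m\lceil1/(mg)\rceil$ items of size $g$. A covered set with exactly one item of the first kind is heavier than a pair of such items, so Greedy takes at most one such set. The items of size $g$ have total size less than $2$. Hence $p(\pi)\le m/2+2$.

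\smallskip\noindent{\bf Case 3.} $0<\rho<\infty$. Fix $\eta>0$ with $\rho-\eta>(1-1/m)(\rho+\eta)$. There are arbitrarily small $z$ such that $w(z)>(\rho-\eta)z$ and $w(a)\le(\rho+\eta)a$ for all $a\le z$. For $g>0$ put $D=z+g$ and $q=D/m$. Taking first $z$ and then $g$ small enough, we obtain $mD<1/2$, $mg\le q\le z$, and
\begin{gather*}
m\,w(g)\le w(z),\qquad \max\{m\,w(q),\,w(z)+w(g)\}\le w(1/2),\\
(m-1)\big(w(q)+w(g)\big)<w(z).
\end{gather*}
Let $\Delta=w(1-mg)-w(1-D)$. Call items of size $1-mg$ or $1-D$ {\it big}. In the two instances below every covered set has a big item, and any two big items weigh at least $w(1-D)+w(1/2)$ together.

Suppose that $\Delta\ge(m-1)w(q)$. Take $m$ items of size $1-mg$, $m$ items of size $q$, and one item of size $1-D$. Then $OPT\ge m$. The last item and all items of size $q$ form a covered set $C$ with
\[
w(C)=w(1-D)+m\,w(q)\le w(1-mg)+w(q).
\]
Any other covered set contains two big items, or items of sizes $1-mg$ and $q$. So Greedy may start with $C$, and then $p(\pi)\le1+m/2$.

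Otherwise $\Delta<w(z)-(m-1)w(g)$. Take $m$ items of each of the sizes $1-D$, $z$ and $g$, and one item of size $1-mg$. Again $OPT\ge m$. The last item and all items of size $g$ form a covered set $C$ with
\[
w(C)=w(1-mg)+m\,w(g)<w(1-D)+w(z)+w(g).
\]
So sets with two big items are heavier than $C$. A covered set whose only big item has size $1-D$ contains an item of size $z$ and one further item, so it is heavier too. A covered set whose only big item has size $1-mg$ contains $C$ or an item of size $z$, so it is not lighter. Hence Greedy may start with $C$.

Every later covered bin contains two items of size $1-D$, or one such item and two of size $z$. Counting $1/2$ for each item of size $1-D$ and $1/4$ for each item of size $z$ gives $p(\pi)\le1+3m/4$.\qed
\end{proof}

\begin{theorem}
(a) Under the step rule, an SNE always exists, every SNE has $p(\pi)\ge(3\,OPT-5)/4$, and $PoA^{SNE}_\infty=3/4$.

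(b) Every weighted rule has $PoA^{SNE}_\infty\le3/4$.
\end{theorem}
\begin{proof}
Combine Lemmas 1, 8 and 9.\qed
\end{proof}

\section{Further discussions}
For FNE(III) and SNE, a change of weights is enough to pass the ratio $1/2$ of proportional sharing. Two different weights were needed: by Theorem 3(b), no ranked rule has both an absolute strong PoA above $1/2$ and an asymptotic one above $2/3$. The following questions remain open.

1. What is the best value of $PoA^{NE}_\infty$ among rules that always admit an NE? Theorem 1 shows only that it is at least $3/4$.

2. Can a ranked rule that is not weighted have $PoA^{SNE}_\infty>3/4$?

3. Can a budget-balanced rule that is not ranked always admit an SNE and have $PoA^{SNE}>2/3$?

4. How long can improvement sequences be under the priority rule? Lemma 3 gives no polynomial bound.

\end{document}
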